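\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mc}{\mathrm{mc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
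\numberwithin{equation}{section}

\begin{document}

\title{An Ellipsoid Dichotomy for Sharp Bounds in Regressions with MNAR Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a fixed number of variables in a linear regression may be missing
not at random, and are then known only to lie in given compact sets. We
determine exactly which families of sets allow the sharp coefficient bounds to
be estimated in time polynomial in the sample size $n$ and the number $p$ of
fully observed controls. Up to modifications that do not change the identified
set, the sets must be homothetic copies of one ellipsoid. For these families
the attainable partial covariances form a convex set, and convex programming
gives error $O(\sqrt{p\log p/n})$ whatever the amount of missingness. For every
other family the same rate is statistically attainable, but unless
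$\mathrm{NP}\subseteq\mathrm{BPP}$ no polynomial-time estimator is uniformly
consistent at any polynomial sample size. The smallest error it can guarantee
has the exact order of the fraction of incomplete cases times their leverage.
In particular, one missing covariate restricted to an interval is tractable,
whereas two such covariates, or one binary covariate, are not.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\citet{HorowitzEtAl2003} and \citet{HorowitzManski2006} ask what incomplete
data reveal about a best linear predictor when nothing is assumed about the
missingness mechanism. The answer is the set of coefficients generated by all
admissible completions of the data. If only the response is incomplete, this
set is convex and has an explicit support function
\citep{Stoye2007,BeresteanuMolinari2008,BontempsEtAl2012}. If covariates are
incomplete, it can be non-convex. \citet{BeresteanuEtAl2011} reduce the test of
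one candidate coefficient vector to a convex problem, and
\citet{FankhauserPeled2026} extend their characterization to conditional
moment models. To bound a single coefficient, one must still search a parameter
space whose dimension includes every control. \citet[Section~6]{Molinari2020}
notes that searches of this kind can be very difficult already in dimension
eight or ten.

Our starting point is \citet{Dunias2026}, who restricts each covariate missing
not at random (MNAR) to an interval. His Corollary~5.2 splits the error in the
estimated width of the identified interval into a statistical term and an
algorithmic term. The first is bounded explicitly at the root-$n$ rate. The
second comes from a Hadamard-design approximation inspired by
\citet{BatteyCox2023}, and only heuristic conditions are given for it to be
small. We ask whether \emph{any} efficient algorithm can make the second term
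as small as the first, and how the answer depends on the restrictions placed on
the missing values.

Several related complexity results are known. For general interval data
matrices, basic questions about the set of least-squares fits are intractable
\citep{CernyEtAl2013}; the link between interval matrices and maximum cut goes
back to \citet{PoljakRohn1993}. \citet{HladikCerny2017} find tractable cases for
bounds on residual norms, and \citet{Schollmeyer2021} gives easily computed
bounds for simple regression with an interval covariate.
\citet{MoitraRohatgi2022} study deletion of observations, with algorithms
exponential in the number of regressors. \citet{VerchandEtAl2026} give
statistical--computational gaps, against restricted classes of algorithms, in a
Gaussian contamination model for missing data. To our knowledge, none of this
work settles the case in which a few variables are incomplete, the controls are
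many, every completion is well conditioned, and accuracy is needed only up to
sampling error.

We obtain four results for this case. First, if the restrictions are homothetic
ellipsoids, the partial covariances that remain after removing the controls
form an explicit convex set. This gives a polynomial-time root-$n$ estimator of
the sharp bounds, and covers one interval-valued covariate with any number of
controls. Second, essentially no other family of compact restrictions has this
property: for each of them, uniformly consistent estimation is NP-hard. Third,
for each hard family we find the best polynomial-time error up to constant
factors. Fourth, with $k$ covariates restricted to intervals, the width of the
identified interval is NP-hard to approximate within any factor below
$(\pi/2)^{k-1}$, even without co-missingness.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the
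dichotomy. Sections~\ref{sec:upper} and~\ref{sec:lower} present its two halves.
The proofs are collected in Appendices~\ref{app:upper}--\ref{app:lower}.

\section{Mathematical formulation}
\label{sec:model}

\subsection{Observed data and admissible completions}

Fix $k\ge1$ and put $d=k+1$. The covariate vector is $X=(V,W)$, where the
controls $W\in\R^p$ are always observed. The covariates $V\in\R^k$ and the
response $Y$ may be incomplete. Write $U=(V,Y)\in\R^d$. The data are $n$
independent copies of $O=(W,\mathbf U)$, where $\mathbf U\subset\R^d$ is a
compact set known to contain $U$. We set $M=0$ if $\mathbf U$ is a singleton
and $M=1$ otherwise.

A \emph{scheme} is a family $\Gamma$ of non-empty compact subsets of $\R^d$
whose singleton members affinely span $\R^d$. It lists the values that
$\mathbf U$ is allowed to take. In the model of \citet{Dunias2026}, the members
of $\Gamma$ are boxes, with an interval in each missing coordinate and a point
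in each observed coordinate.

Let $P$ be the law of $O$. A \emph{completion} of $P$ is a joint law of $(O,U)$
under which $O\sim P$ and $U\in\mathbf U$ almost surely.

\subsection{Population target and assumptions}

Unmarked norms are Euclidean norms for vectors and operator norms for matrices.

\begin{assumption}[Bounded variables and uniform conditioning]
\label{ass:main}
For a constant $K\ge1$, we have $\norm W_\infty\le K$ and
$\max_{u\in\mathbf U}\norm u\le K$ almost surely, and every completion
satisfies $K^{-1}I\preceq\E[XX^T]\preceq KI$.
\end{assumption}

Let $\Pc_p(\Gamma,K)$ be the class of laws with $p$ controls that satisfy this
assumption and have $\mathbf U\in\Gamma$ almost surely. The identified set and
the sharp upper bound on coefficient $j$ are
\[
 \B(P)=\bigl\{\E[XX^T]^{-1}\E[XY]:\text{ completions of }P\bigr\},
 \qquad \theta_j(P)=\max_{\beta\in\B(P)}\beta_j .
\]
Lower endpoints are treated symmetrically. We write $\beta=(\beta_V,\beta_W)$
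and call $\{\beta\in\B(P):\beta_V=b\}$ a \emph{section} of $\B(P)$. The fraction
of incomplete cases and their leverage are
\[
 \alpha(P)=\E[M],\qquad \lambda(P)=\norm{\E[WW^TM]}.
\]
If $W$ contains an intercept, then $\alpha(P)\le\lambda(P)$.

Let $P_n$ be the empirical law, and for $\delta\in(0,1)$ put
$r_n=\{p\log(2p/\delta)/n\}^{1/2}$. A completion of $P_n$ may randomize each
missing value, so $\B(P_n)$ is the coefficient set of the convexified empirical
moment set. The following concentration bound shows that no scheme is
statistically difficult. Until Section~\ref{sec:lower}, the positive constants
$c$ and $C$ depend only on $(k,K)$.

\begin{proposition}[Statistical error]
\label{prop:stat}
Let $P\in\Pc_p(\Gamma,K)$ and $r_n\le c$. With probability at least $1-\delta$,
we have $P_n\in\Pc_p(\Gamma,2K)$,
\[
 \dH\bigl(\B(P_n),\B(P)\bigr)\le Cr_n
 \quad\text{and}\quad
 \alpha(P_n)\lambda(P_n)\le\alpha(P)\lambda(P)+Cr_n,
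\]
where $\dH$ is the Hausdorff distance.
\end{proposition}
\noindent\textit{Proof: Appendix~\ref{app:stat}.}

\subsection{Efficient estimators}

For fixed $(\Gamma,K)$, an estimator is \emph{efficient} if it is computed by a
possibly randomized algorithm in time polynomial in the length of its input. In
the upper bounds, numerical inputs are rational. Rounding real inputs to
$O(\log(np))$ bits has negligible effect, by inequality~\eqref{eq:stable} below.
We also assume that a finite set within Hausdorff distance $\epsilon$ of an
observed set can be listed in time polynomial in $1/\epsilon$, as it can for
boxes, polytopes, ellipsoids and finite sets. The lower bounds use finitely
many fixed members of $\Gamma$, so they hold for any encoding.

The \emph{computational error floor} $\varepsilon^*(\Gamma,K,\alpha,\lambda)$ is
the infimum of the numbers $\varepsilon$ with the following property. There are
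an efficient estimator and a polynomial $n(\cdot)$ such that, for all $p$, all
$j$ and all $P\in\Pc_p(\Gamma,K)$ with $\alpha(P)\le\alpha$ and
$\lambda(P)\le\lambda$, a sample of size $n(p)$ gives
$|\widehat\theta_j-\theta_j(P)|\le\varepsilon$ with probability at least $2/3$.
By Proposition~\ref{prop:stat}, the floor would always be zero if running time
were unrestricted.

\section{The Dichotomy}
\label{sec:main}

Let $\mathbb B^r$ be the closed unit ball of $\R^r$.

\begin{definition}[Elliptic scheme]
\label{def:elliptic}
A scheme $\Gamma$ is \emph{elliptic} if there is a matrix $L\in\R^{d\times r}$
of rank $r\ge1$ such that:
\begin{enumerate}
\item[(a)] every $S\in\Gamma$ has $\conv S=u_S+\rho_SL\mathbb B^r$ for some
$u_S\in\R^d$ and $\rho_S\ge0$;
\item[(b)] if $r=1$ and $L$ is not parallel to the response axis, every
$S\in\Gamma$ is convex.
\end{enumerate}
\end{definition}

The center and radius may thus vary between observations, but the shape may
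not. In an elliptic scheme, replacing each set by its convex hull leaves
$\B(P)$ unchanged (Lemma~\ref{lem:hull}). Our algorithms receive $L$ and the
center and radius of each observed set.

\begin{theorem}[Ellipsoid dichotomy]
\label{thm:main}
Let $\Gamma$ be any scheme.
\begin{enumerate}
\item[(i)] Suppose that $\Gamma$ is elliptic, and fix $K$. For every
$P\in\Pc_p(\Gamma,K)$, all sections of $\B(P)$ are convex. There is an efficient
estimator such that, for every such $P$ and whenever $r_n\le c$,
\[
 \max_j|\widehat\theta_j-\theta_j(P)|\le C\sqrt{\frac{p\log(2p/\delta)}{n}}
\]
with probability at least $1-\delta$. In particular, $\varepsilon^*=0$.
\item[(ii)] Suppose that $\Gamma$ is not elliptic. There are $K_\Gamma$ and
$c_\Gamma>0$ such that the following holds for all $K\ge K_\Gamma$. For some
$p$ and some $P\in\Pc_p(\Gamma,K)$, the set $\B(P)$ has a non-convex section.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
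\[
 c_\Gamma\,\alpha\lambda\le\varepsilon^*(\Gamma,K,\alpha,\lambda)\le C\alpha\lambda
 \qquad\text{for all }0<\alpha\le\lambda\le1 .
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof: combine Corollary~\ref{cor:sections} with
Theorems~\ref{thm:algorithms}, \ref{thm:geometry} and~\ref{thm:hard}.}

Ellipticity is therefore equivalent to convexity of all sections for all laws.
If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is also equivalent to efficient
uniformly consistent estimation. A box of dimension at least two is not an
ellipsoid, and segments along different axes are not homothetic. This settles
the question that motivated the paper.

\begin{corollary}[Interval restrictions]
\label{cor:interval}
Let the response be observed and let each missing covariate be restricted to a
non-degenerate interval. Allow any fixed family of missingness patterns that
includes the complete pattern. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the
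computational error floor vanishes for all $(K,\alpha,\lambda)$ if and only if
at most one covariate is ever missing.
\end{corollary}

\begin{table}[ht]
\centering
\caption{The error floor for common schemes, assuming
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. A block consists of at least two
covariates that are missing together. The first row is classical.}
\smallskip
\begin{tabular}{llc}
\toprule
Incomplete variables & Restriction & Floor\\
\midrule
The response & any compact sets & $0$\\
One covariate & intervals & $0$\\
One block & homothetic ellipsoids & $0$\\
One block & box, simplex or $\ell_s$ ball, $s\ne2$ & $\asymp\alpha\lambda$\\
Two covariates, any patterns & intervals & $\asymp\alpha\lambda$\\
The response and one covariate & intervals & $\asymp\alpha\lambda$\\
One binary or categorical covariate & its set of values & $\asymp\alpha\lambda$\\
\bottomrule
\end{tabular}
\end{table}

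\begin{remark}[Confidence intervals]
In case (i), widening the estimated interval by $Cr_n$ gives a finite-sample
confidence interval for the identified interval, with excess length $O(r_n)$. In
case (ii), no efficient interval can both cover the identified interval and have
excess length at most $c_\Gamma\alpha\lambda/2$, each with probability $5/6$
uniformly over the class, at a polynomial sample size. Its upper endpoint would
contradict the lower bound.
\end{remark}

\section{Convex Programs for the Sharp Bounds}
\label{sec:upper}

\subsection{Convexity of the partial covariance set}

Put $G=\E[WW^T]$. For a completion, define
\[
 H=\E[WU^T],\qquad J=\E[UU^T],\qquad R=J-H^TG^{-1}H .
\]
Let $\Rc(P)$ be the set of attainable pairs $(H,R)$. Let $R_V$ consist of the
first $k$ rows of $R$, and put $\tilde b=(-b,1)$ for $b\in\R^k$. By the normal
equations, the completion has coefficient $(b,\beta_W)$ if and only if
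\begin{equation}
 R_V\tilde b=0,\qquad \beta_W=G^{-1}H\tilde b .
 \label{eq:normal}
\end{equation}

The attainable pairs $(H,J)$ always form a convex set. The matrix $R$ is
quadratic in $H$, however, and this is where the number of controls becomes an
obstacle. For ellipsoids, convexity survives the quadratic map. For a random
vector $Z$, write $\Pi Z=\E[ZW^T]G^{-1}W$ and $Z^\perp=Z-\Pi Z$.

\begin{theorem}[Exact convex representation]
\label{thm:convex}
Let $P$ satisfy Assumption~\ref{ass:main}, with
$\mathbf U=u_0+\rho L\mathbb B^r$, where $u_0$ and $\rho\ge0$ are functions of
$O$ and $L$ has rank $r$. Then $\Rc(P)$ consists exactly of the pairs
\begin{equation}
\begin{aligned}
 H&=\E[W(u_0+L\mu)^T],\\
 R&=\E[u_0^\perp(u_0^\perp)^T]+\E[u_0^\perp\mu^T]L^T
     +L\,\E[\mu(u_0^\perp)^T]+L\Omega L^T,
\end{aligned}
\label{eq:affine}
\end{equation}
where the function $\mu=\mu(O)\in\R^r$ and the symmetric matrix $\Omega$ satisfy
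\begin{equation}
 \norm\mu\le\rho\ \text{a.s.},\qquad
 \E[\mu^\perp(\mu^\perp)^T]\preceq\Omega,\qquad
 \tr\Omega+\E\norm{\Pi\mu}^2\le\E[\rho^2].
 \label{eq:constraints}
\end{equation}
The map \eqref{eq:affine} is affine and the constraints \eqref{eq:constraints}
are convex. Hence $\Rc(P)$ is convex.
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:convex}.}

The reason is the intersecting chords theorem. Spreading a point $\mu$ of a ball
to the two ends of a chord adds variance $\rho^2-\norm\mu^2$, whatever the
direction of the chord. All observations therefore contribute to one variance
budget, which can be spent in any direction. The decomposition is a relative of
the one behind the S-lemma and the trust-region problem
\citep{SturmZhang2003}. Here there is one quadratic constraint per observation,
and the observations are coupled through $\Pi$.

\begin{corollary}[Convex sections]
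\label{cor:sections}
If $\Gamma$ is elliptic and $P\in\Pc_p(\Gamma,K)$, every section of $\B(P)$ is
convex.
\end{corollary}
\noindent\textit{Proof: Appendix~\ref{app:sections}.}

\begin{remark}[One incomplete covariate]
Let $Y$ be observed and let the scalar $V$ lie in an observed interval
$[\underline V,\overline V]$. Writing $m=\E[V\mid O]$ and $s=R_{VV}$ in
Theorem~\ref{thm:convex}, the identified set for $\beta_V$ is the range of
$\E[Y^\perp m]/s$ subject to
\[
 \underline V\le m\le\overline V,\qquad
 \E[(m^\perp)^2]\le s\le
 \E[(\underline V+\overline V)m-\underline V\,\overline V]-\E[(\Pi m)^2].
\]
The objective is linear-fractional. After the transformation of
\citet{CharnesCooper1962}, each empirical endpoint is the value of one
second-order cone program.
\end{remark}

\subsection{Finite-sample error bounds}

For fixed $b$, equations \eqref{eq:normal} are linear in $(H,R)$. Only the $k$
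coordinates of $b$ must therefore be searched. An exact penalty makes this
search stable, even though sections can be empty. For a general scheme, we
apply the same search after linearizing $R$ in $H$.

\begin{theorem}[Efficient estimators]
\label{thm:algorithms}
Fix $\Gamma$ and $K$. There are efficient estimators with the following
guarantees, each valid with probability at least $1-\delta$ for
$P\in\Pc_p(\Gamma,K)$ and $r_n\le c$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is elliptic, $O(n^{k/2})$ convex programs per coefficient
give $\max_j|\widehat\theta_j-\theta_j(P)|\le Cr_n$.
\item[(b)] For any $\Gamma$, $O(n^{k/2})$ linear programs per coefficient give
\[
 \max_j|\widehat\theta_j-\theta_j(P)|\le C\{r_n+\alpha(P)\lambda(P)\}.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:algorithms}.}

\section{Computational Lower Bounds}
\label{sec:lower}

\subsection{Ties and a characterization of ellipsoids}

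To first order, an incomplete observation affects a coefficient through the
product of two residuals: that of the target regressor and that of the response.
Both are affine in $U$. This leads us to define
\[
 q(x)=x_1x_2\quad(x\in\R^2),\qquad
 \Lambda_{a,b}(v,y)=(a^Tv,\ y-b^Tv)\quad(a,b\in\R^k).
\]
If several completions maximize this product, the choice between them is decided
by second-order interactions between observations.

\begin{definition}[Ties and frustration]
A \emph{tie} for $(a,b)$ is a non-zero difference between two maximizers of $q$
over a translate of $\Lambda_{a,b}S$, for some $S\in\Gamma$. The scheme is
\emph{frustrated} if, for some $(a,b)$, the form $q$ takes a negative value on
the linear span of two ties for $(a,b)$. The two ties may be equal, and they may
come from different sets or translates.
\end{definition}

\begin{theorem}[Rigidity]
\label{thm:geometry}
A scheme that is not frustrated is elliptic.
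\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:geometry}.}

Without frustration, the concave envelope of $q$ over each planar image is affine
along parallel chords. This forces the midpoints of these chords to be
collinear. The proof then ends as in the classical Bertrand--Brunn
characterization of the ellipse.

\subsection{Additive error}

\begin{theorem}[Frustration implies hardness]
\label{thm:hard}
Let $\Gamma$ be frustrated. There are $K_\Gamma$ and $c_\Gamma>0$ such that
$\B(P)$ has a non-convex section for some $p$ and some
$P\in\Pc_p(\Gamma,K_\Gamma)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we also
have $\varepsilon^*(\Gamma,K,\alpha,\lambda)\ge c_\Gamma\alpha\lambda$ for all
$K\ge K_\Gamma$ and $0<\alpha\le\lambda\le1$.
\end{theorem}
\noindent\textit{Proof: Appendices~\ref{app:law}--\ref{app:hard}.}

In the laws used for the proof, the regression has an intercept and the target
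is the coefficient of a fully observed regressor. The remaining controls encode
a graph, and the best way of breaking the ties is a maximum cut.

\subsection{Relative error of the width}

One might settle for an approximation that is within a constant factor of the
true width. The last result shows that no factor works for all $k$.

\begin{theorem}[Inapproximability of the width]
\label{thm:width}
Fix $k\ge2$ and $1\le\varrho<(\pi/2)^{k-1}$. Consider finitely supported
rational laws satisfying Assumption~\ref{ass:main} with $K=k+2$, in which the
response is observed and each observation has at most one missing covariate,
restricted to $[-1,1]$. Let $w$ be the width of the identified interval for the
first coefficient. Given the law, it is NP-hard to compute a number in
$[w,\varrho w]$.
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:width}.}

\section{Discussion}
\label{sec:discussion}

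The shape of a support restriction is a modeling choice, and it decides whether
the sharp bounds can be computed. With one covariate restricted to an interval,
no heuristic is needed. If $k$ covariates are missing together, their box can be
replaced by its circumscribed ellipsoid, provided that
Assumption~\ref{ass:main} still holds. The resulting bounds are valid and
computable, and they are no wider than the sharp bounds for intervals enlarged
by the factor $\sqrt k$. For a non-elliptic scheme, no polynomial-time
refinement of a factorial design or grouping rule can guarantee an error of
smaller order than $\alpha\lambda$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The results have three limits. The number $k$ of incomplete covariates is fixed,
and the running time is exponential in $k$. The lower bounds are worst-case
statements, with a constant $c_\Gamma$ that may be small, and they do not
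exclude efficient sharp estimation under further distributional assumptions.
Finally, the proofs use the least-squares normal equations. The corresponding
classification for generalized linear models is open.

\appendix

\section{Proofs for the Upper Bounds}
\label{app:upper}

Write $\Sigma=\E[XX^T]$ and $\gamma=\E[XY]$. Under Assumption~\ref{ass:main},
we have $\beta^T\Sigma\beta\le\E[Y^2]\le K^2$ and
$H^TG^{-1}H\preceq J\preceq K^2I$. The leading $k\times k$ block $R_{VV}$ of $R$
is a Schur complement in $\Sigma$. Hence
\begin{equation}
 \norm\beta\le K^{3/2},\qquad \norm{G^{-1}H}\le K^{3/2},\qquad
 0\preceq R\preceq K^2I,\qquad R_{VV}\succeq K^{-1}I .
 \label{eq:basic}
\end{equation}
For any other pair $(\Sigma',\gamma')$ with $\Sigma'$ invertible,
\begin{equation}
 \norm{\Sigma'^{-1}\gamma'-\beta}
 \le\norm{\Sigma'^{-1}}\bigl(\norm{\gamma'-\gamma}+\norm{\Sigma'-\Sigma}\,\norm\beta\bigr).
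 \label{eq:stable}
\end{equation}
Pairs such as $(H,J)$ are measured in the Frobenius norm. These matrices have
$d$ columns, so this norm is equivalent to the operator norm uniformly in $p$.

\subsection{Proof of Proposition~\ref{prop:stat}}
\label{app:stat}

We follow the support-function method of \citet{BeresteanuMolinari2008} and
\citet{Dunias2026}, treating the observed block $G$ separately. The completions
of $P$ form a convex, weakly compact set. The set $\mathcal M(P)$ of attainable
pairs $(H,J)$ is therefore convex and compact. By measurable selection of a
maximizer, its support function at $(F,F')$ is $\E[\psi_{F,F'}(O)]$, where
\[
 \psi_{F,F'}(O)=\max_{u\in\mathbf U}\{(F^TW)^Tu+u^TF'u\}.
\]
Thus $\dH(\mathcal M(P_n),\mathcal M(P))$ is the supremum of
$|(P_n-P)\psi_{F,F'}|$ over the unit ball of pairs $(F,F')$.

The vector contraction inequality of \citet{Maurer2016} states that, for
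$\ell$-Lipschitz functions $h_i$ on a Euclidean space and independent random
signs,
\[
 \E\sup_f\sum_i\epsilon_ih_i(f(x_i))
 \le\sqrt2\,\ell\;\E\sup_f\sum_{i,l}\epsilon_{il}f_l(x_i).
\]
For a given $\mathbf U$, the quantity $\psi_{F,F'}$ is a $2K^2$-Lipschitz function
of $f(W)=(F^TW,F')$. For this linear class, the last expectation is at most
$\{n(dK^2p+d^2)\}^{1/2}$ by Cauchy--Schwarz. Symmetrization, applied to $\psi$
and to $-\psi$, gives $\E\,\dH(\mathcal M(P_n),\mathcal M(P))\le C\sqrt{p/n}$.
Since $|\psi_{F,F'}|\le C\sqrt p$, McDiarmid's inequality bounds this distance
by $Cr_n$ with probability at least $1-\delta/4$.

We have $\norm{WW^T}\le K^2p$ and $\norm{\E[(WW^T)^2]}\le K^3p$. By the matrix
Bernstein inequality \citep{Tropp2012}, the sample means of $WW^T$ and $WW^TM$
are within $Cr_n$ of their expectations, each with probability at least
$1-\delta/4$. Hoeffding's inequality does the same for $M$.

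On the intersection of these four events, every completion of $P$ or $P_n$ is
matched by a completion of the other law with $(\Sigma,\gamma)$ within $Cr_n$.
For $r_n\le c$, this gives $P_n\in\Pc_p(\Gamma,2K)$, and \eqref{eq:stable} gives
the Hausdorff bound. The last assertion follows from $\alpha(P)\le1$ and
$\lambda(P)\le K$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

A completion can be written as $U=u_0+L\zeta$ with $\norm\zeta\le\rho$. Put
$\mu=\E[\zeta\mid O]$ and $\Omega=\E[\zeta^\perp(\zeta^\perp)^T]$. Expanding
$R=\E[U^\perp(U^\perp)^T]$ gives \eqref{eq:affine}. Since $\Pi\zeta=\Pi\mu$,
\begin{equation}
 \Omega=\E[\mu^\perp(\mu^\perp)^T]+\E[\operatorname{Cov}(\zeta\mid O)],
 \qquad \tr\Omega+\E\norm{\Pi\mu}^2=\E\norm\zeta^2 .
 \label{eq:variance}
\end{equation}
Together with Jensen's inequality for $\norm\mu$, this proves
\eqref{eq:constraints}.

Conversely, let $(\mu,\Omega)$ satisfy \eqref{eq:constraints}. Take a spectral
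decomposition
\[
 \Omega-\E[\mu^\perp(\mu^\perp)^T]=\sum_{l=1}^r\omega_lv_lv_l^T,
 \qquad\omega_l\ge0,\quad\norm{v_l}=1 .
\]
As $\E\norm\mu^2=\E\norm{\Pi\mu}^2+\E\norm{\mu^\perp}^2$, the trace constraint
says that $\sum_l\omega_l\le\omega:=\E[\rho^2-\norm\mu^2]$. If $\omega=0$, take
$\zeta=\mu$.

Otherwise, note that for each $l$ the equation $\norm{\mu+tv_l}^2=\rho^2$ has
roots $t_l^-\le0\le t_l^+$. The centered law on $\{t_l^-,t_l^+\}$ has variance
$-t_l^-t_l^+=\rho^2-\norm\mu^2$. Independently of $O$, choose the index $l$ with
probability $\omega_l/\omega$. Then draw $t$ from this two-point law and set
$\zeta=\mu+tv_l$. With the remaining probability, set $\zeta=\mu$. We obtain
$\norm\zeta\le\rho$, $\E[\zeta\mid O]=\mu$ and
$\E[\operatorname{Cov}(\zeta\mid O)]=\sum_l\omega_lv_lv_l^T$. By
\eqref{eq:variance}, this completion realizes $(\mu,\Omega)$.

Finally, the matrix constraint is the intersection over $v\in\R^r$ of the convex
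constraints $\E[(v^T\mu^\perp)^2]\le v^T\Omega v$. The other two constraints
bound convex functions from above. \qed

\subsection{Proof of Corollary~\ref{cor:sections}}
\label{app:sections}

\begin{lemma}[Passage to convex hulls]
\label{lem:hull}
Let $\Gamma$ be elliptic, let $P\in\Pc_p(\Gamma,K)$ and let $\bar P$ be the law
of $(W,\conv\mathbf U)$. Then $\bar P$ satisfies Assumption~\ref{ass:main} with
the same $K$, and $\B(\bar P)=\B(P)$.
\end{lemma}

\begin{proof}
Take a completion of $\bar P$, realized jointly with $O$. Suppose first that
$r\ge2$. Given $\phi\in\R^d$, choose a non-zero $v$ in the range of $L$ with
$\phi^Tv=0$. Move $U$ at random to an end of the chord of $\conv\mathbf U$
through $U$ in direction $v$, preserving its conditional mean. The ends are
extreme points of $\conv\mathbf U$, so they belong to $\mathbf U$. This produces
a completion of $P$ with the same value of $\phi^TU$.

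For $w=(w_V,w_W)$, the choice $\phi=(w_V,0)$ preserves $\E[(w^TX)^2]$. The
eigenvalue bounds therefore pass to $\bar P$. Now let $\beta$ be the coefficient
of the original completion and choose $\phi=(-\beta_V,1)$. The move preserves
the residual $Y-X^T\beta$ and the conditional mean of $X$. It thus preserves the
normal equations, and $\beta\in\B(P)$. The reverse inclusion is immediate.

If $r=1$, either the sets are already convex or $L$ is parallel to the response
axis. In the latter case $X$ is observed, and moving $Y$ to the ends of its
interval with the same conditional mean preserves $(\Sigma,\gamma)$.
\end{proof}

By \eqref{eq:normal}, a section of $\B(\bar P)$ is an affine image of the
intersection of $\Rc(\bar P)$ with a linear subspace. It is convex by
Theorem~\ref{thm:convex}. \qed

\subsection{Proof of Theorem~\ref{thm:algorithms}}
\label{app:algorithms}

\begin{lemma}[Exact penalty]
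\label{lem:penalty}
Let $P$ satisfy Assumption~\ref{ass:main}, and define
\[
 \Psi_j(b;H,R)=\bigl(b,\ G^{-1}H\tilde b\bigr)_j-2K^3\norm{R_V\tilde b}_1 .
\]
Let $\mathcal N$ be an $\epsilon$-net of $[-K^2,K^2]^k$, and let $\mathcal S$ be
a set of pairs with $\dH(\mathcal S,\Rc(P))\le\epsilon'$. Then
\[
 \Bigl|\max_{b\in\mathcal N}\sup_{(H,R)\in\mathcal S}\Psi_j(b;H,R)-\theta_j(P)\Bigr|
 \le C(\epsilon+\epsilon').
\]
\end{lemma}

\begin{proof}
Let $(H,R)\in\Rc(P)$ have coefficient $\beta$. By \eqref{eq:normal},
$R_V\tilde b=R_{VV}(\beta_V-b)$. By \eqref{eq:basic}, the penalty is at least
$2K^2\norm{b-\beta_V}$, whereas
\[
 \norm{(b,G^{-1}H\tilde b)-\beta}\le(1+K^{3/2})\norm{b-\beta_V}.
\]
Hence $\Psi_j(b;H,R)\le\beta_j$, with equality at $b=\beta_V\in[-K^2,K^2]^k$. The
maximum of $\Psi_j$ over this cube and $\Rc(P)$ is therefore $\theta_j(P)$. The
function $\Psi_j$ is $C$-Lipschitz in $b$ when $(H,R)\in\Rc(P)$, and
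$C$-Lipschitz in $(H,R)$ when $b$ is in the cube. The claim follows.
\end{proof}

We work on the event of Proposition~\ref{prop:stat} and apply the lemma to
$P_n$, with $2K$ in place of $K$ and a rational $\epsilon\asymp n^{-1/2}$. The
net has $O(n^{k/2})$ points, and $\Psi_j$ is concave and piecewise linear in
$(H,R)$. Expectations in the rest of this proof are empirical. If $G$ is
singular, which cannot happen on our event, the algorithm returns zero.

\emph{Part (a).} By Lemma~\ref{lem:hull}, we may assume that the sets are
convex. Take $\mathcal S=\Rc(P_n)$. If $\E[\rho^2]=0$, this is a single point.
Otherwise parametrize it by Theorem~\ref{thm:convex}, writing
$\mu_i=\rho_i\xi_i$ with $\xi_i\in\mathbb B^r$ for each distinct observation, and
$\Omega=\E[\rho^2]\Omega'$.

The feasible set of $(\xi,\Omega')$ is convex and lies in a ball of radius
$\sqrt{n+1}$. It contains a ball around $(0,I/(2r))$ whose radius depends only on
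$r$, because $\max_i\norm{\xi_i}\le t$ implies
$\E\norm{\mu^\perp}^2+\E\norm{\Pi\mu}^2\le t^2\E[\rho^2]$. Membership can be
decided in polynomial time in rational arithmetic. A concave function that can
be evaluated in polynomial time can be maximized over such a body, to accuracy
$\epsilon$, in polynomial time \citep[Section~4.3]{GrotschelEtAl1988}. The
resulting value is within $C\epsilon$ of $\theta_j(P_n)$, hence within $Cr_n$ of
$\theta_j(P)$.

\emph{Part (b).} Replace each non-singleton $\mathbf U_i$ by a finite set within
Hausdorff distance $\epsilon$. By Cauchy--Schwarz and $\norm G\le2K$, this moves
the attainable $(H,J)$, and thus $(H,R)$, by at most $C\epsilon$. A completion is
now a list of probability vectors, in which $(H,J)$ is linear. Let $H_0$ be the
value of $H$ under one fixed imputation $U_0$, and set
\[
 R'=J-H^TG^{-1}H+(H-H_0)^TG^{-1}(H-H_0).
\]
The quadratic terms cancel, so $R'$ is affine in the probability vectors. Let
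$\mathcal S$ be the set of pairs $(H,R')$. Maximizing $\Psi_j(b;\cdot)$ over
$\mathcal S$ is a linear program of polynomial size. Since
$H-H_0=\E[W(U-U_0)^TM]$, Cauchy--Schwarz gives
$\norm{H-H_0}^2\le C\alpha(P_n)\lambda(P_n)$. Lemma~\ref{lem:penalty} applies
with $\epsilon'=C\{\epsilon+\alpha(P_n)\lambda(P_n)\}$, and
Proposition~\ref{prop:stat} completes the proof. \qed

\section{Proof of the Rigidity Theorem}
\label{app:geometry}

Suppose that $\Gamma$ is not frustrated. Two non-parallel vectors span $\R^2$,
on which $q$ takes negative values. Hence, for each $(a,b)$, all ties are
parallel and $q$ is non-negative on them.

\subsection{Planar images}

Fix $a\ne0$ and $b$, and let $\mathcal D=\{\Lambda_{a,b}S:S\in\Gamma\}$. For
$t\in\R$, put $q_t(x)=x_1(x_2+tx_1)$, and write $q_t(\cdot,\cdot)$ for the
associated symmetric bilinear form. We have
$q\circ\Lambda_{a,b-ta}=q_t\circ\Lambda_{a,b}$. Since $q_t$ is non-degenerate,
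translating its argument amounts to adding an arbitrary linear function and a
constant. We therefore have the following property for each $t$.

\begin{quote}
$(*)$ There is a vector $n_t\ne0$ such that, for every $D\in\mathcal D$ and every
affine function $l$, each difference of two maximizers of $q_t-l$ over $D$ is a
multiple of $n_t$ on which $q_t\ge0$.
\end{quote}

\begin{lemma}[Reflection symmetry]
\label{lem:reflection}
Let $D\in\mathcal D$, and suppose that $\bar D=\conv D$ has interior points. Then
$q_t(n_t)\ne0$. The map that reverses each chord of $\bar D$ parallel to $n_t$ is
affine, with linear part
\[
 \sigma_t(x)=x-2\frac{q_t(n_t,x)}{q_t(n_t)}\,n_t .
\]
The maps $\sigma_t$, $t\in\R$, are pairwise distinct.
\end{lemma}

\begin{proof}
For $x\in\bar D$, let $f(x)$ be the maximum of $\int q_t\,d\omega$ over
probability measures $\omega$ on $D$ with mean $x$. Then $f$ is concave and
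$f\ge q_t$ on $D$. Let $x$ be an interior point, let $\omega$ be optimal for
$x$, and let $l\ge f$ be affine with $l(x)=f(x)$. Since $\int(l-q_t)\,d\omega=0$,
the measure $\omega$ is carried by the points of $D$ at which $q_t=l$. These
points maximize $q_t-l$ over $D$. By $(*)$, $\omega$ is a point mass or is carried
by a line parallel to $n_t$ on which $q_t$ is convex. Jensen's inequality gives
$f(x)\ge q_t(x)$.

This holds at every interior point, so $q_t-l\le0$ throughout the interior. An
indefinite quadratic has no local maximum, so the inequality is strict there.
Hence $\omega$ is carried by the boundary of $\bar D$. As its mean is interior,
it charges exactly the two ends of the chord through $x$ parallel to $n_t$. Both
ends thus belong to $D$ and satisfy $q_t=l$. Mixing them shows that $f=l$ on the
whole chord.

Use coordinates $x=sn_t+wn'$, with $n'$ not parallel to $n_t$. We have shown that
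$f(s,w)=f_0(w)+sf_1(w)$ in the interior. Fix $s\ne s'$, and consider an interval
of values $w$ for which $(s,w)$ and $(s',w)$ are interior. The concave functions
$f(s,\cdot)$ and $f(s',\cdot)$ are locally Lipschitz there. Wherever both are
differentiable their derivatives agree, since one affine function supports $f$
along the entire chord. Thus $f_1$ is locally Lipschitz with derivative zero
almost everywhere, and it is constant.

At the ends of a chord we have $f=q_t$, so the slope of $f$ along it is
$2q_t(n_t,m)$, where $m$ is its midpoint. All midpoints of chords through the
interior therefore lie on the line $\{2q_t(n_t,\cdot)=f_1\}$. This line meets
several parallel chords, so it is not parallel to $n_t$. That is,
$q_t(n_t)\ne0$. The reflection across this line in direction $n_t$ preserves the
interior of $\bar D$, hence $\bar D$, and its linear part is $\sigma_t$.

The map $\sigma_t$ preserves $q_t$, so it permutes the two lines on which $q_t$
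vanishes. Its two eigenvectors form an orthogonal basis for the non-degenerate
form $q_t$, so neither lies on these lines. Hence $\sigma_t$ exchanges them. It
maps $\{x_1=0\}$ to $\{x_2=-tx_1\}$, which determines $t$.
\end{proof}

\begin{lemma}[Planar rigidity]
\label{lem:planar}
The convex hulls of the members of $\mathcal D$ are translates of non-negative
multiples of a single centered ellipse or segment.
\end{lemma}

\begin{proof}
Take two hulls with interior points, possibly equal, and translate their
centroids to the origin. The linear maps that preserve both form a compact
group. An affine symmetry fixes the centroid, so by Lemma~\ref{lem:reflection}
this group contains every $\sigma_t$ and is infinite. In an invariant inner
product it is an infinite closed subgroup of $O(2)$, and so contains all
rotations. Both hulls are discs for this inner product.

Now let a hull be a segment with direction $v$. For all large $t$, we have
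$q_t(v)=v_1v_2+tv_1^2\ge0$. Choose $l$ so that $q_t-l$ takes the same value at
both endpoints. By convexity both are maximizers, so $n_t$ is parallel to $v$ for
all large $t$. All segments are therefore parallel. Moreover, no hull can then
have interior points, since its chord-reversing map would be the same for all
large $t$, whereas the $\sigma_t$ are distinct. Singletons are translates of the
zero multiple.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geometry}}

Let $h_S$ be the support function of $S\in\Gamma$, with even part $w_S$ and odd
part $o_S$. On the plane spanned by $(a,0)$ and $(-b,1)$, it is the support
function of $\Lambda_{a,b}S$. For $\phi,\psi$ in this plane and $S,S'\in\Gamma$,
Lemma~\ref{lem:planar} gives
\begin{gather*}
 o_S(\phi+\psi)=o_S(\phi)+o_S(\psi),\qquad
 w_S(\phi)w_{S'}(\psi)=w_S(\psi)w_{S'}(\phi),\\
 w_S(\phi+\psi)^2+w_S(\phi-\psi)^2=2w_S(\phi)^2+2w_S(\psi)^2 .
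\end{gather*}
Any two independent vectors whose last coordinates are not both zero span such a
plane. These pairs are dense, so by continuity the identities hold for all
$\phi,\psi\in\R^d$.

It follows that $o_S$ is linear and, by the Jordan--von Neumann theorem, that
$w_S^2$ is a positive semidefinite quadratic form. The second identity makes
these forms proportional. Thus $h_S(\phi)=u_S^T\phi+\rho_S\norm{L^T\phi}$ for a
common matrix $L$ of full column rank. This is part (a) of
Definition~\ref{def:elliptic}.

For part (b), let $r=1$ and $L=(L_V,L_Y)$ with $L_V\ne0$. With $a=L_V$ and $b$ a
large multiple of $L_V$, we have $q(\Lambda_{a,b}L)<0$. If some $S\in\Gamma$ is
not convex, it contains two points with no point of $S$ between them. Translate
$\Lambda_{a,b}S$ so that the image of their midpoint is the origin. Their images
then both maximize $q$, and they give a tie on which $q<0$. This contradicts the
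absence of frustration. \qed

\section{Proofs for the Lower Bounds}
\label{app:lower}

\subsection{The law associated with a graph}
\label{app:law}

Let $\Gamma$ be frustrated. Fix $a,b$, sets $S_1,S_2\in\Gamma$ and translates
$D_\tau=\Lambda_{a,b}S_\tau+(s_\tau,t_\tau)$, $\tau=1,2$, that produce the two
ties. Let $q_\tau^*$ be the maximum of $q$ over $D_\tau$, and let $F_\tau$ be the
convex hull of the maximizers. Define
\[
 \bar q=\frac{q_1^*+q_2^*}2,\qquad
 Z=\frac14\{(F_1-F_1)+(F_2-F_2)\},\qquad
 \nu=\max_{z\in Z}\{-q(z)\}.
\]
The set $Z$ is compact, convex and symmetric. It contains a neighborhood of the
origin in the span of the two ties, so $\nu>0$. Fix also $k+2$ affinely
independent singletons of $\Gamma$. In Appendices~\ref{app:law}--\ref{app:hard},
constants, including those in $O(\cdot)$, depend only on these choices.

Take a graph with vertices $1,\dots,N$, edge set $\mathsf E$ and maximum degree
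at most three, and let $\mc$ be the size of its maximum cut. Orient the edges,
and let $g_i\in\{0,\pm1\}^{\mathsf E}$ be the signed incidence vector of vertex
$i$. Then $\norm{\sum_ig_ig_i^T}\le6$. Let $h\ge2N$ be a power of two, and let
$\mathsf H$ consist of $|\mathsf E|$ columns of a Hadamard matrix of order $h$,
so that $\mathsf H^T\mathsf H=hI$. Choose $\alpha_0\in(0,1)$ and put
$\lambda_0=\alpha_0h/N\ge2\alpha_0$.

The controls are $W=(1,T,T',W')$ with $W'\in\R^h$. The target is the coefficient
$\beta_T$ of $T$, with sharp upper bound $\theta_T$. Set
\[
 A=T+a^TV,\qquad B=T'+Y-b^TV,\qquad X_0=(1,V,T').
\]
The law $P$ is a mixture of two components.

\emph{Complete cases, with probability $1-\alpha_0$.} Draw $U$ uniformly from the
$k+2$ fixed points. Let $e$ be the residual of $Y$ on $(1,V)$ under this law. Its
variance $\varsigma^2$ is positive. Independently, draw uniform signs
$\epsilon_1,\epsilon_2$ and a uniform $W'\in\{\pm1\}^h$. Define $T$ and $T'$ by
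requiring
\[
 A=\epsilon_1,\qquad B=(\varsigma\epsilon_2+e)/2 .
\]
Then $T'$ equals $(\varsigma\epsilon_2-e)/2$ plus an affine function of $V$.
Within this component, the four blocks $A$, $B$, $X_0$ and $W'$ are therefore
mutually orthogonal. The second-moment matrix $\Xi_0$ of $X_0$ is fixed and
positive definite.

\emph{Incomplete cases, with probability $\alpha_0$.} Draw $(i,\tau,\sigma)$
uniformly from $\{1,\dots,N\}\times\{1,2\}\times\{\pm1\}$, and set
\[
 \mathbf U=S_\tau,\qquad T=s_\tau,\qquad T'=t_\tau,\qquad W'=\sigma\mathsf Hg_i .
\]
A completion may give $(A,B)$ any law on $D_\tau$ conditionally on
$(i,\tau,\sigma)$.

We have $\norm{W'}_\infty\le3$ and $\norm{\E[W'W'^TM]}\le6\lambda_0$. By
Cauchy--Schwarz, every bounded scalar variable $\xi$ satisfies
\begin{equation}
 \norm{\E[W'\xi M]}\le\norm\xi_\infty\sqrt{6\alpha_0\lambda_0}.
 \label{eq:cs}
\end{equation}
Under every completion, the second-moment matrix of $(A,X_0,W')$ is thus
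$\operatorname{diag}(1,\Xi_0,I)+O(\lambda_0)$ in operator norm. The vector
$(A,X_0)$ is a fixed invertible linear image of $(V,1,T,T')$. For $\lambda_0$
below a constant, it follows that
\begin{equation}
 P\in\Pc_{h+3}(\Gamma,K_\Gamma),\qquad \alpha(P)=\alpha_0,\qquad
 \lambda(P)\le C_0\lambda_0,
 \label{eq:class}
\end{equation}
where $K_\Gamma$ and $C_0$ do not depend on the graph, on $h$ or on $\alpha_0$.

\subsection{Expansion of the sharp bound}

\begin{lemma}[A quadratic problem over $Z$]
\label{lem:cut}
For $z=(z_1,\dots,z_N)\in(\R^2)^N$, let
$\mathcal E(z)=-N^{-1}\sum_{ii'\in\mathsf E}q(z_i-z_{i'})$. Then
$\max_{z\in Z^N}\mathcal E(z)=4\nu\,\mc/N$.
\end{lemma}

\begin{proof}
Let $x^*\in Z$ satisfy $-q(x^*)=\nu$. Taking $z_i=\pm x^*$ according to a maximum
cut gives the lower bound. For the upper bound, put
$\phi(x)=(x_1/x_1^*+x_2/x_2^*)/2$. The inequality $uv\le(u+v)^2/4$ gives
$-q\le\nu\phi^2$ on $\R^2$. The derivative of $-q$ at $x^*$ is $2\nu\phi$. Since
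$x^*$ maximizes $-q$ over the convex set $Z$, we have $\phi\le\phi(x^*)=1$ on
$Z$. By symmetry, $|\phi|\le1$ on $Z$. Hence, for $z\in Z^N$,
\[
 N\mathcal E(z)\le\nu\sum_{ii'\in\mathsf E}\{\phi(z_i)-\phi(z_{i'})\}^2\le4\nu\,\mc,
\]
because a convex function on $[-1,1]^N$ attains its maximum at a vertex.
\end{proof}

\begin{lemma}[The sharp bound encodes the maximum cut]
\label{lem:expansion}
For every $\epsilon>0$ there is $\eta>0$, independent of the graph, such that
$\lambda_0\le\eta$ and $\alpha_0\le\eta\lambda_0$ imply \eqref{eq:class} and
\begin{equation}
 \Bigl|\theta_T(P)-\alpha_0\bar q-4\nu\alpha_0\lambda_0\frac{\mc}N\Bigr|
 \le\epsilon\alpha_0\lambda_0 .
 \label{eq:expansion}
\end{equation}
They also imply that every $\beta\in\B(P)$ with $\beta_{W'}=0$ has
$\beta_T\le\alpha_0\bar q+\epsilon\alpha_0\lambda_0$.
\end{lemma}

\begin{proof}
Fix a completion. All error terms below are uniform over completions. Since
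$A-T$ and $B-Y$ are linear in $X_0$, the coefficients $\beta_T$ and $\beta_{W'}$
are those of $A$ and $W'$ in the regression of $B$ on $(A,X_0,W')$. Let
$\Xi=\operatorname{diag}(\Xi_0,I)+O(\lambda_0)$ be the second-moment matrix of
$(X_0,W')$. Put $m_A=\E[W'A]$ and $f_A=(\E[X_0A],m_A)$, and define $m_B$ and
$f_B$ in the same way.

Only incomplete cases contribute to $f_A$, $f_B$ and $\E[AB]$. Hence $\E[X_0A]$,
$\E[X_0B]$ and $\E[AB]$ are $O(\alpha_0)$. By \eqref{eq:cs}, $m_A$ and $m_B$ are
$O(\sqrt{\alpha_0\lambda_0})$. Also $\E[A^2]=1+O(\alpha_0)$. The Frisch--Waugh
formula gives
\begin{equation}
 \beta_T=\frac{\E[AB]-f_A^T\Xi^{-1}f_B}{\E[A^2]-f_A^T\Xi^{-1}f_A}
 =\E[AB]-m_A^Tm_B+O(\alpha_0^2+\alpha_0\lambda_0^2).
 \label{eq:fw}
\end{equation}

Define
\[
 \Delta=\E[q_\tau^*-q(A,B)\mid M=1]\ge0,\qquad
 z_i=\frac14\sum_{\tau,\sigma}\sigma\,\E[(A,B)\mid i,\tau,\sigma]\in\R^2 .
\]
Then $\E[AB]=\alpha_0(\bar q-\Delta)$. Moreover,
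$m_A=(\alpha_0/N)\mathsf H\sum_iz_{i1}g_i$ and
$m_B=(\alpha_0/N)\mathsf H\sum_iz_{i2}g_i$, so that
$-m_A^Tm_B=\alpha_0\lambda_0\mathcal E(z)$. Equation~\eqref{eq:fw} becomes
\begin{equation}
 \frac{\beta_T-\alpha_0\bar q}{\alpha_0\lambda_0}
 =\mathcal E(z)-\frac\Delta{\lambda_0}+O(\eta).
 \label{eq:reduced}
\end{equation}
Completions supported on the maximizers of $q$ have $\Delta=0$ and realize every
$z\in Z^N$. With Lemma~\ref{lem:cut}, this proves the lower bound on $\theta_T$
in \eqref{eq:expansion} for small $\eta$.

For the upper bound, fix $\epsilon'>0$. The function $q_\tau^*-q$ is positive on
the compact set $\{x\in D_\tau:\dist(x,F_\tau)\ge\epsilon'\}$. Hence there is a
finite $\ell=\ell(\epsilon')$ with
\[
 \dist(x,F_\tau)\le\epsilon'+\ell\{q_\tau^*-q(x)\}
 \qquad(x\in D_\tau,\ \tau=1,2).
\]
The distance to a convex set is convex, so Jensen's inequality gives
$N^{-1}\sum_i\dist(z_i,Z)\le\epsilon'+\ell\Delta$. The $z_i$ and the degrees are
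bounded. Projecting each $z_i$ onto $Z$ and applying Lemma~\ref{lem:cut} thus
gives
\[
 \mathcal E(z)\le4\nu\,\mc/N+C(\epsilon'+\ell\Delta).
\]
Choose $\epsilon'$ with $C\epsilon'\le\epsilon/2$. Then choose $\eta$ so that
$C\ell\eta\le1$ and the error term in \eqref{eq:reduced} is at most $\epsilon/2$.
The term $-\Delta/\lambda_0$ absorbs $C\ell\Delta$, and \eqref{eq:expansion}
follows.

Finally, the coefficients of $(X_0,W')$ are $\Xi^{-1}(f_B-\beta_Tf_A)$, so
$\beta_{W'}=m_B+O(\lambda_0\sqrt{\alpha_0\lambda_0})$. If $\beta_{W'}=0$, then
$m_A^Tm_B=O(\alpha_0\lambda_0^2)$. The last assertion follows from \eqref{eq:fw}
and $\E[AB]\le\alpha_0\bar q$, after decreasing $\eta$ if necessary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\emph{A non-convex section.} Apply Lemma~\ref{lem:expansion} with
$\epsilon=\nu/2$ to the graph with two vertices and one edge, taking $h$ large
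and then $\alpha_0$ small. A maximizer $\beta\in\B(P)$ of $\beta_T$ has
$\beta_T\ge\alpha_0\bar q+\frac32\nu\alpha_0\lambda_0$. The law $P$ is invariant
under $W'\mapsto-W'$. Changing the sign of $\beta_{W'}$ therefore gives another
point of the same section. The midpoint of these two points has $\beta_{W'}=0$
and the same $\beta_T$. By the last assertion of the lemma, it is not in $\B(P)$.

\emph{The error floor.} There is an absolute constant $\epsilon_0>0$ such that it
is NP-hard to approximate $\mc$ within $\epsilon_0N$ on graphs of maximum degree
three \citep{BermanKarpinski1999}. Take $\epsilon=\nu\epsilon_0$ and a
corresponding $\eta\le\min(1/2,1/C_0)$ in Lemma~\ref{lem:expansion}. Given
$0<\alpha\le\lambda\le1$, fix a rational
$\alpha_0\in[\eta^2\alpha/4,\eta^2\alpha/2]$. For each graph, choose a power of
two $h$ such that $\lambda_0=\alpha_0h/N\in[\eta\lambda/2,\eta\lambda]$. Then
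\[
 \lambda_0\le\eta,\qquad \alpha_0\le\eta\lambda_0,\qquad h\ge2N,\qquad
 \alpha_0\lambda_0\ge\eta^3\alpha\lambda/8 .
\]
By \eqref{eq:class}, $\alpha(P)\le\alpha$ and $\lambda(P)\le\lambda$. For fixed
$(\alpha,\lambda)$, the dimension $p=h+3$ is linear in $N$.

The variables $T$ and $T'$ take finitely many values, which do not depend on the
graph. Round them to fixed rationals. By Cauchy--Schwarz and \eqref{eq:stable},
a sufficiently fine rounding changes $\theta_T$ by at most
$\epsilon\alpha_0\lambda_0$, uniformly over graphs. It also preserves
\eqref{eq:class} if $K_\Gamma$ and $C_0$ were chosen with some slack. The rounded
law can be sampled in polynomial time, up to negligible total variation error.

Put $c_\Gamma=\epsilon\eta^3/8$, and suppose that the floor is smaller than
$c_\Gamma\alpha\lambda$. Run the corresponding estimator on $n(p)$ simulated
observations. With probability at least $2/3$, up to the negligible sampling
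error, its output is within $3\epsilon\alpha_0\lambda_0$ of
$\alpha_0\bar q+4\nu\alpha_0\lambda_0\mc/N$. This determines $\mc/N$ to within
$3\epsilon_0/4$, which leaves room to replace $\bar q$ and $\nu$ by fixed
rational approximations. The procedure takes polynomial time, so
$\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

Adding a small independent uniform noise to $T$ has the same effect as the
rounding above. The lower bound therefore also holds over non-atomic laws, which
are those considered by \citet{Dunias2026}.

\subsection{Proof of Theorem~\ref{thm:width}}
\label{app:width}

\citet{BrietEtAl2017} prove that it is NP-hard to approximate the maximum of a
positive semidefinite quadratic form over $\{\pm1\}^N$ within any factor smaller
than $\pi/2$. By a rational $LDL^T$ factorization with approximate square roots,
the same holds for
\[
 \mathrm{OPT}=\max_{x\in[-1,1]^N}\Bigl\|\sum_ix_ig_i\Bigr\|^2,
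 \qquad g_1,\dots,g_N\in\mathbb Q^m .
\]
We may rescale so that $\norm{g_i}\le1$.

Let $W=(W^1,\dots,W^{k-1})$ with $W^l\in\R^m$, and let $\alpha$ be a small
rational constant. With probability $1-\alpha$ the case is complete. In that
event, $X$ consists of the first $k+p$ entries of a uniform row of a Hadamard
matrix of order at most $2(k+p)$, and $Y=V_k$. With probability $\alpha$, draw
$(l,i,\tau)$ uniformly from
$\{1,\dots,k-1\}\times\{1,\dots,N\}\times\{0,1\}$. Then $V_{l+\tau}$ is missing,
$W^l=g_i$, and all other variables are zero. This law has support of polynomial
size. Every completion has $\Sigma=I+O(\alpha)$, so Assumption~\ref{ass:main}
holds with $K=k+2$.

The matrix $G$ is block diagonal, with equal blocks $G_0$ satisfying
$(1-\alpha)I\preceq G_0\preceq I$. Under any completion, $\E[VV^T]$ is diagonal,
$\E[WY]=0$ and $\E[VY]=(1-\alpha)(0,\dots,0,1)^T$. The only non-zero cross moments
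of $W$ and $V$ are
\[
 m_{l\tau}=\E[W^lV_{l+\tau}]=\omega\sum_ix_{li\tau}g_i,\qquad
 \omega=\frac{\alpha}{2(k-1)N},
\]
where the conditional means $x_{li\tau}\in[-1,1]$ can be chosen freely. Hence
$R_{VV}=I+O(\alpha)$ is tridiagonal, with off-diagonal entries $-t_l$, where
$t_l=m_{l0}^TG_0^{-1}m_{l1}$. Cramer's rule gives
\[
 \beta_1=\frac{1-\alpha}{\det R_{VV}}\prod_{l=1}^{k-1}t_l .
\]
We always have $|t_l|\le\omega^2\mathrm{OPT}/(1-\alpha)$. Taking
$(x_{li0})_i$ optimal and $x_{li1}=\pm x_{li0}$ gives
$|t_l|\ge\omega^2\mathrm{OPT}$ with either sign, separately for each $l$.
Therefore
\[
 w=2\{1+O(\alpha)\}(\omega^2\mathrm{OPT})^{k-1},
\]
with a constant that depends only on $k$. A number in $[w,\varrho w]$ determines
$\mathrm{OPT}$ within the factor $\varrho^{1/(k-1)}\{1+O(\alpha)\}$. This is
smaller than $\pi/2$ when $\alpha$ is small enough. \qed

\begin{thebibliography}{99}
\small

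\bibitem[Battey and Cox(2023)]{BatteyCox2023}
Battey, H.~S. and Cox, D.~R. (2023). Missing observations in regression: a
conditional approach. \emph{Royal Society Open Science} 10, 220267.

\bibitem[Beresteanu et~al.(2011)]{BeresteanuEtAl2011}
Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification
regions in models with convex moment predictions. \emph{Econometrica} 79,
1785--1821.

\bibitem[Beresteanu and Molinari(2008)]{BeresteanuMolinari2008}
Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of
partially identified models. \emph{Econometrica} 76, 763--814.

\bibitem[Berman and Karpinski(1999)]{BermanKarpinski1999}
Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results.
\emph{Proceedings of ICALP}, LNCS 1644, 200--209.

\bibitem[Bontemps et~al.(2012)]{BontempsEtAl2012}
Bontemps, C., Magnac, T. and Maurin, E. (2012). Set identified linear models.
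\emph{Econometrica} 80, 1129--1155.

\bibitem[Bri\"et et~al.(2017)]{BrietEtAl2017}
Bri\"et, J., Regev, O. and Saket, R. (2017). Tight hardness of the
non-commutative Grothendieck problem. \emph{Theory of Computing} 13(15), 1--24.

\bibitem[\v{C}ern\'y et~al.(2013)]{CernyEtAl2013}
\v{C}ern\'y, M., Antoch, J. and Hlad\'ik, M. (2013). On the possibilistic
approach to linear regression models involving uncertain, indeterminate or
interval data. \emph{Information Sciences} 244, 26--47.

\bibitem[Charnes and Cooper(1962)]{CharnesCooper1962}
Charnes, A. and Cooper, W.~W. (1962). Programming with linear fractional
functionals. \emph{Naval Research Logistics Quarterly} 9, 181--186.

\bibitem[Dunias(2026)]{Dunias2026}
Dunias, H. (2026). Finite-sample Hausdorff bounds and Hadamard sensitivity for
regressions with MNAR covariates. arXiv:2609.17456.

\bibitem[Fankhauser and Peled(2026)]{FankhauserPeled2026}
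Fankhauser, M. and Peled, G.~J. (2026). Sharp identification for regressions
with interval-observed and missing covariates. arXiv:2611.03345.

\bibitem[Gr\"otschel et~al.(1988)]{GrotschelEtAl1988}
Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Hlad\'ik and \v{C}ern\'y(2017)]{HladikCerny2017}
Hlad\'ik, M. and \v{C}ern\'y, M. (2017). Two optimization problems in linear
regression with interval data. \emph{Optimization} 66, 331--349.

\bibitem[Horowitz and Manski(2006)]{HorowitzManski2006}
Horowitz, J.~L. and Manski, C.~F. (2006). Identification and estimation of
statistical functionals using incomplete data. \emph{Journal of Econometrics}
132, 445--459.

\bibitem[Horowitz et~al.(2003)]{HorowitzEtAl2003}
Horowitz, J.~L., Manski, C.~F., Ponomareva, M. and Stoye, J. (2003). Computation
of bounds on population parameters when the data are incomplete. \emph{Reliable
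Computing} 9, 419--440.

\bibitem[Maurer(2016)]{Maurer2016}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities.
\emph{Algorithmic Learning Theory}, LNCS 9925, 3--17.

\bibitem[Moitra and Rohatgi(2022)]{MoitraRohatgi2022}
Moitra, A. and Rohatgi, D. (2022). Provably auditing ordinary least squares in
low dimensions. arXiv:2205.14284.

\bibitem[Molinari(2020)]{Molinari2020}
Molinari, F. (2020). Microeconometrics with partial identification.
\emph{Handbook of Econometrics} 7A, 355--486.

\bibitem[Poljak and Rohn(1993)]{PoljakRohn1993}
Poljak, S. and Rohn, J. (1993). Checking robust nonsingularity is NP-hard.
\emph{Mathematics of Control, Signals and Systems} 6, 1--9.

\bibitem[Schollmeyer(2021)]{Schollmeyer2021}
Schollmeyer, G. (2021). Computing simple bounds for regression estimates for
linear regression with interval-valued covariates. \emph{Proceedings of Machine
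Learning Research} 147, 273--279.

\bibitem[Stoye(2007)]{Stoye2007}
Stoye, J. (2007). Bounds on generalized linear predictors with incomplete
outcome data. \emph{Reliable Computing} 13, 293--302.

\bibitem[Sturm and Zhang(2003)]{SturmZhang2003}
Sturm, J.~F. and Zhang, S. (2003). On cones of nonnegative quadratic functions.
\emph{Mathematics of Operations Research} 28, 246--267.

\bibitem[Tropp(2012)]{Tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Verchand et~al.(2026)]{VerchandEtAl2026}
Verchand, K.~A., Pensia, A., Haque, S. and Kuditipudi, R. (2026).
High-dimensional estimation with missing data: statistical and computational
limits. arXiv:2603.16712.

\end{thebibliography}
\end{document}
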